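# THE PREDICTIVE STOCHASTIC COMPLEXITY OF HIDDEN MARKOV MODELS WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the code that describes each observation of a hidden Markov process by the predictive density fitted, by maximum likelihood, to the earlier observations. The model is a compact, analytically parametrized family of stationary finite-state models containing the true law. The transition matrices are primitive, and the read-out densities are positive and satisfy moment conditions. Neither identifiability nor a nonsingular Fisher information is assumed. We prove that the excess code length differs from an explicit functional of a Brownian motion by an almost surely convergent term. It grows almost surely like $(d/2)\log n$, where $d$ is the statistical dimension of the tangent cone of the model. This number need not be an integer, and it can exceed the number of parameters. Unless the cone is a linear space, the code length has Gaussian fluctuations of order $\sqrt{\log n}$. As an application, the shortest predictive code among finitely many model classes, nested by state splitting, gives a strongly consistent estimator of the order.

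**Key words:** hidden Markov models, predictive stochastic complexity, order estimation, L-mixing, strong approximation, resolution of singularities.

## 1. Introduction.

Hidden Markov models (HMMs) are fitted to data in signal processing, biology and economics, usually without knowledge of the number of hidden states. Their likelihood theory goes back to Baum and Petrie [2], and asymptotic normality for general read-outs is due to Bickel, Ritov and Rydén [4]. The book [6] surveys the subject.

Let $\hat\theta_t$ be the maximum likelihood estimator computed from $Y_1^t=(Y_1,\dots,Y_t)$ over a parameter set $\Theta$. Rissanen [22] and Dawid [9] proposed to judge a model by its *predictive stochastic complexity*

$$I_n=-\sum_{t=1}^n\log p_{\hat\theta_{t-1}}(Y_t\mid Y_1^{t-1}).$$

No penalty is added, since superfluous parameters should show up as worse predictions. If $p_*$ is the true density, the cost of learning is $S_n=I_n+\log p_*(Y_1^n)$. In regular models one has

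$$S_n\sim\tfrac12\dim\Theta\cdot\log n\qquad\text{almost surely.}\tag{1}$$

Results of this type were proved for autoregressions and regressions by Hemerly and Davis [18] and Wei [25], and for identifiable ARMA models by Gerencsér [15]. Gerencsér and Molnár-Sáska [17] treated regular HMMs under positivity assumptions. The last two papers rest on the theory of L-mixing processes [14]. With the aim of carrying that theory to primitive transition matrices, Gerencsér, Michaletzky and Molnár-Sáska [16] proved moment bounds for the random constant in the filter stability theorem of LeGland and Mevel [20].

Formula (1) does not settle whether $I_n$ finds the number of states. An HMM with too many states is not regular: the true law is represented by a set of parameters of positive dimension, on which the Fisher information is singular. Consistent order estimators have been obtained from penalized likelihoods and mixture codes, see [10, 12] and the recent preprint [27]. Bayesian mixture codes for singular models are studied in [24, 26]. We know of no corresponding result for $I_n$.

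The main result of this paper, Theorem 6.1, determines $S_n$ up to a convergent term without any identifiability assumption. It applies to correctly specified, compact, analytic families of stationary HMMs with primitive transition matrices and positive read-out densities, under the moment conditions of Section 2. In particular,

$$\frac{S_n}{\log n}\to\frac d2\quad\text{a.s.},\qquad\frac{S_n-\frac d2\log n}{\sqrt{\log n}}\Rightarrow N(0,\sigma^2).\tag{2}$$

Here $d$ is the mean squared length of the projection of white noise onto the tangent cone of the model at the true law. For convex cones this is the statistical dimension of [1]. Models with at most two parameters already give every value $d\ge1/2$, so (1) can fail in both directions. The variance $\sigma^2$ vanishes exactly when the cone is a linear space. In that case $I_n$ differs from $-\log p_{\hat\theta_n}(Y_1^n)+\frac d2\log n$ by an almost surely convergent sequence.

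Theorem 7.1 shows that every superfluous state strictly increases $d$, provided that the model classes are nested by splitting a state. The predictive principle is therefore strongly consistent over a finite range of such classes. No rank or genericity condition is imposed on the true process.

The proofs combine three tools. As in [16], we realize the hidden chain by random mappings and deduce L-mixing from the stability of the filter. An interpolation argument extends this to derivatives of all orders. Following Watanabe's treatment of independent observations [24], we factor the log-likelihood ratio by resolution of singularities. We resolve only finite-dimensional densities, so the limiting log-likelihood need not be analytic. Finally, a stability bound for the maximizer of a Gaussian process controls the jumps of the estimator. Tangent cones in likelihood theory originate with Chernoff [7], and were used for non-identifiable models by Dacunha-Castelle and Gassiat [8].

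## 2. Hidden Markov models.

The state space is $\{1,\dots,N\}$, and the read-out space $\mathcal Y$ is a Polish space with a $\sigma$-finite measure $\lambda$. Under the parameter $\theta$, the process $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain with transition matrix $Q=Q(\theta)$ and invariant distribution $\pi=\pi(\theta)$. Given this chain, the $Y_t$ are independent with densities $b^{X_t}(y;\theta)$. With $B(y)=\operatorname{diag}(b^x(y;\theta))$, the likelihood is

$$p_\theta(y_1^n)=\pi^TB(y_1)QB(y_2)\cdots QB(y_n)\mathbf 1.\tag{3}$$

CONDITION 2.1. *The set $\Theta\subset\mathbb R^\nu$ is compact and subanalytic (for instance, semialgebraic). For $\theta\in\Theta$ the matrix $Q(\theta)$ is primitive and $b^x(y;\theta)>0$ for all $x,y$. The functions $Q(\cdot)$ and $b^x(y;\cdot)$ are real analytic on a fixed open set $O\supset\Theta$, and $b^x$ is measurable in $y$.*

After shrinking $O$, the cofactor formula extends $\pi$ analytically to $O$. Put

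$$\bar b(y)=\max_{x,\theta}b^x(y;\theta),\qquad\Delta(y)=\max_{x,x',\theta}\frac{b^x(y;\theta)}{b^{x'}(y;\theta)},\qquad\psi_j(y)=1+\max_{x,\theta,|\alpha|\le j}|\partial_\theta^\alpha\log b^x(y;\theta)|,$$

where $\theta$ ranges over $\Theta$.

CONDITION 2.2. *We have $\int\psi_j^q\,\bar b\,d\lambda<\infty$ for all $j\ge0$, $q\ge1$, and at least one of the following holds:*

*a. the positions of the zeros of $Q(\theta)$ do not depend on $\theta\in\Theta$;*

*b. $\int\Delta^q\,\bar b\,d\lambda<\infty$ for all $q\ge1$.*

CONDITION 2.3. *The observations are generated by some $\theta^*\in\Theta$. The set $\Theta_0$ of parameters giving the same law of $(Y_t)$ as $\theta^*$ is not open in $\Theta$.*

The last requirement only excludes an isolated true law. It holds if $\Theta$ is connected and represents at least two laws. Alternative b is a uniform version of condition (20) of [16].

EXAMPLE 2.1. Let the read-out parameters range over a compact subset of the interior of their natural domain. Then Condition 2.2 holds, with alternative b, for finite alphabets, Poisson read-outs, and Gaussian read-outs with a common variance. Gaussian read-outs with different variances are covered under alternative a.

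We write $p_*=p_{\theta^*}$ and

$$\Lambda_n(\theta)=\log\frac{p_\theta(Y_1^n)}{p_*(Y_1^n)}.$$

The estimator $\hat\theta_n$ is any maximizer of $\Lambda_n$ over $\Theta$ that is a measurable function of $Y_1^n$, and $\hat\theta_0\in\Theta$ is arbitrary. The quantities $I_n$ and $S_n$ are as in the introduction.

DEFINITION 2.1. *We write $Z_n=O_M(c_n)$ if $\sup_n\mathrm E|Z_n/c_n|^q<\infty$ for all $q\ge1$. We call $Z_n$ negligible if $Z_n=O_M(1)$ and $\mathrm E|Z_n|=O(n^{-\gamma})$ for some $\gamma>0$.*

By Hölder's inequality, each moment of a negligible sequence decays polynomially, and its product with an $O_M(1)$ sequence is negligible. An $O_M(1)$ sequence is also negligible if it is bounded by a negligible one outside events of polynomially small probability. Constants $C,c,\gamma>0$ and $\rho<1$ may change from line to line.

## 3. The predictive filter and L-mixing.

For $m\ge0$ let

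$$g_t^m(\theta,y)=\log p_\theta(y\mid Y_{t-m}^{t-1})=\log\sum_xb^x(y;\theta)z_t^x,$$

where the probability vectors $z_i$ solve the Baum equation

$$z_{i+1}\propto Q^TB(Y_i)z_i,\qquad z_{t-m}=\pi.\tag{4}$$

PROPOSITION 3.1. *Let $u\mapsto\theta(u)$ be a $C^\infty$ map of a closed cube into $\Theta$. For all $j,q$ there are $C$ and $\rho<1$ such that*

$$\mathrm E\int\big\|g_t^{m+1}(\theta(\cdot),y)-g_t^m(\theta(\cdot),y)\big\|_{C^j}^q\,\bar b(y)\,\lambda(dy)\le C\rho^m.\tag{5}$$

*The corresponding moments of $g_t^0$ are finite. Almost surely, $g_t^m$ converges to a limit $g_t$ uniformly on $\Theta\times\mathcal Y$.*

*Proof.* By compactness there are $r$ and $\epsilon>0$ such that all entries of $Q(\theta)^r$ are at least $\epsilon$ on $\Theta$. Up to normalization, $r$ steps of (4) with observations $y_1,\dots,y_r$ multiply $z$ by a matrix with entries between $\epsilon\prod_i\min_xb^x(y_i)$ and $\prod_i\max_xb^x(y_i)$. By Birkhoff's theorem [23, Chapter 3], this matrix contracts Hilbert's projective metric by a factor at most $1-\epsilon/\prod_i\Delta(y_i)$. A single step does not expand that metric.

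At time $t-m$ the two filters to be compared are $\pi=Q^T\pi$ and a multiple of $Q^TB(Y_{t-m-1})\pi$. Their projective distance is at most $2\psi_0(Y_{t-m-1})$. For probability vectors $z,z'$ this distance bounds $|\log(b^Tz/b^Tz')|$ for every positive vector $b$. Hence

$$\sup_{\theta,y}|g_t^{m+1}-g_t^m|\le2\psi_0(Y_{t-m-1})\prod_{i\le m/r}\tau_i,\tag{6}$$

where $\tau_i\in[0,1)$ are the contraction bounds of successive blocks. The conditional mean of $\tau_i$, given the states and observations before its block, depends only on the last of these states. It is therefore at most a constant smaller than one. Thus every moment of the right side of (6) decays exponentially. This proves uniform convergence and the case $j=0$.

Next we show that for $\alpha\ne0$

$$|\partial_u^\alpha\log p_{\theta(u)}(y_1^n)|\le C\Big(\sum_{i=1}^n\tilde\psi(y_i)\Big)^c,\tag{7}$$

with $C,c$ independent of $n$. Here $\tilde\psi=\psi_{|\alpha|}$ under alternative a, and $\tilde\psi=\psi_{|\alpha|}+\Delta$ under alternative b. It suffices to bound the ratios $\partial^\alpha p/p$ in this way.

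Differentiating (3) gives at most $(2n)^{|\alpha|}$ products, each with at most $|\alpha|$ differentiated factors. Entrywise, the derivatives of $\pi$ are bounded by $C\pi$, and those of $B(y)$ by $C\psi_{|\alpha|}(y)^{|\alpha|}B(y)$. Under alternative a the derivatives of $Q$ are bounded by $CQ$, and (7) follows.

Under alternative b we bound them by $C\mathbf 1\mathbf 1^T$, and replace the affected factors $Q$ by $\mathbf 1\mathbf 1^T$ one at a time. Take $r$ consecutive transition factors containing the one to be replaced, together with the intervening matrices $B(y_i)$. Before the replacement their product has entries at least $\epsilon\prod\min_xb^x(y_i)$. Afterwards its entries are at most $N^r\prod\max_xb^x(y_i)$. So each replacement costs a factor at most $C\max_i\Delta(y_i)^r$. For $n\le r$ the same comparison applies to the whole product. This proves (7).

By (7) and $|g_t^m|\le\psi_0(y)$, the moments of $\|g_t^m\|_{C^{2j}}$ grow at most polynomially in $m$. Now (5) follows from (6) and the interpolation inequality $\|f\|_{C^j}^2\le C\|f\|_{C^0}\|f\|_{C^{2j}}$ on a cube. □

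Let $\mathcal F_t=\sigma(Y_i:i\le t)$. Each $\exp g_t(\theta,\cdot)$ is a probability density bounded by $\bar b$, and $\exp g_t(\theta^*,\cdot)$ is the conditional density of $Y_t$ given $\mathcal F_{t-1}$. In particular, (5) also bounds the moments at $y=Y_t$. Define

$$\ell_t^m(\theta)=g_t^m(\theta,Y_t)-g_t^m(\theta^*,Y_t),\qquad\ell_t=\lim_m\ell_t^m,\qquad K(\theta)=-\mathrm E\,\ell_0(\theta).$$

Then $\Lambda_n=\sum_{t=1}^n\ell_t^{t-1}$ and $-\mathrm E\Lambda_n(\theta)=nK(\theta)+O(1)$. Distinct ergodic laws are mutually singular, so the relative entropies of their marginals tend to infinity. Hence $K>0$ off $\Theta_0$.

As in [16, Section 3], we realize $(X_t,Y_t)$ as a function of $X_{t-1}$ and $\omega_t$, where the $\omega_t$ are i.i.d. We let $\omega_t$ select the successors of different states independently. By primitivity, a fixed number of consecutive state maps then has a constant composition with positive probability. Thus $Y_t$ is a function of $(\omega_i)_{i\le t}$. If $(\omega_i)_{i\le n}$ is replaced by an independent copy, the sequence $(Y_t)_{t\ge n+m}$ is unchanged outside an event of probability $C\rho^m$. We call this operation *resampling at $n$*.

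LEMMA 3.1. *Let $f_t^m$ be a smooth random function on a cube, determined by $Y_{t-m}^t$ in a time-invariant way. Suppose that for all $j,q$ we have $\mathrm E\|f_t^0\|^q_{C^j}<\infty$ and $\mathrm E\|f_t^{m+1}-f_t^m\|_{C^j}^q\le C\rho^m$. Let $f_t=\lim_mf_t^m$, and let $f_t'$ be obtained by resampling at $n$. Then $\mathrm E\|f_{n+m}-f'_{n+m}\|^q_{C^j}\le C\rho^m$, and*

$$\max_{k\le m}\Big\|\sum_{t=n+1}^{n+k}(f_t-\mathrm Ef_t)\Big\|_{C^1}=O_M(\sqrt m).$$

*Proof.* Approximate $f_{n+m}$ by $f_{n+m}^{\lfloor m/2\rfloor}$, which resampling changes only with exponentially small probability. This gives the first assertion, an exponential form of L-mixing.

For the second, write $f_t-\mathrm Ef_t$ as the sum over $l\ge0$ of

$$\mathrm E(f_t\mid\omega_i,\,i\le t-l)-\mathrm E(f_t\mid\omega_i,\,i<t-l).$$

For fixed $l$ these are martingale differences in $t$. At each point of the cube, they and their derivatives of order at most two have $L^q$ norms at most $C\rho^l$. Apply the inequalities of Burkholder and Doob, sum over $l$, and use the embedding $W^{2,q}\subset C^1$ for large $q$. □

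## 4. The tangent cone.

Let $H=L^2(\mathcal F_0)$, with norm $\|\cdot\|$, and write $\ell(\theta)=\ell_0(\theta)\in H$. This is a deterministic map from $\Theta$ to $H$, so $\ell(\hat\theta_n)$ denotes a random point of $H$.

DEFINITION 4.1. *The tangent cone $\mathcal C\subset H$ is the set of limits of sequences $s_j\ell(\theta_j)$, where $\theta_j\in\Theta$ and $s_j\to\infty$.*

We need two results from analytic geometry. The first is due to Frisch [11]. The second follows from Hironaka's theorems in the form of [5, Theorem 0.1 and Corollary 4.9], on covering a compact manifold by coordinate cubes and dividing these into orthants.

PROPOSITION 4.1. *i. The ring of germs of real analytic functions on a compact semianalytic subset of $\mathbb R^\nu$ is Noetherian.*

*ii. Let $F\ge0$ be analytic near a compact subanalytic set $\Theta\subset\mathbb R^\nu$. There are finitely many analytic maps $\theta:[0,1]^\nu\to\Theta$ whose images cover $\Theta$, such that each $F(\theta(u))$ is either identically zero or the product of a monomial $u^{2\kappa}$ and a strictly positive analytic function.*

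THEOREM 4.1. *Assume Conditions 2.1–2.3. There are a finite disjoint union $U$ of unit cubes, an analytic map $\theta:U\to\Theta$ whose range contains $\Theta\setminus\Theta_0$, and a function $\delta$ equal to a monomial $u^\kappa$ on each cube, with the following properties.*

*i. The set $U_0=\{\delta=0\}$ is nonempty and is the preimage of $\Theta_0$.*

*ii. Almost surely $\ell_t^m(\theta(u))=\delta(u)a_t^m(u)$, where the $a_t^m$ satisfy the hypotheses of Lemma 3.1. Thus $\ell_t(\theta(u))=\delta(u)a_t(u)$.*

*iii. The continuous map $a=a_0:U\to H$ vanishes nowhere.*

*iv. For every bounded function $h$ of finitely many observations there is $\chi_h\in H$ such that $s_j(\mathrm E_{\theta_j}h-\mathrm Eh)\to\langle v,\chi_h\rangle$ whenever $s_j\to\infty$ and $s_j\ell(\theta_j)\to v$.*

*Proof.* For $y\in\mathcal Y^n$ put $F_y(\theta)=p_\theta(y)-p_*(y)$. Then $F_{Y_1^n}$ is a random element of the separable space $C^\infty(O)$. Let $\mathfrak F$ consist of those $F_y$, for all $n$, that lie in the support of the corresponding law. Since $p_*>0$, we have $F_y\in\mathfrak F$ for $\lambda^n$-almost every $y$. Moreover, a continuous linear functional that vanishes on almost every $F_y$, for every $n$, vanishes on $\mathfrak F$. In particular, $\Theta_0$ is the set of common zeros of $\mathfrak F$ in $\Theta$.

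Apply Proposition 4.1.i to a finite union of closed cubes in $O$ containing $\Theta$. It gives $F_1,\dots,F_l\in\mathfrak F$ such that every $F\in\mathfrak F$ satisfies $|F|\le C_F(\sum F_i^2)^{1/2}$ on $\Theta$. Apply part ii to $\sum F_i^2$, and discard the cubes on which it vanishes identically. On the remaining cubes

$$|F(\theta(u))|\le C_F\,\delta(u)\quad(F\in\mathfrak F),\qquad\sum_iF_i(\theta(u))^2\ge c\,\delta(u)^2.\tag{8}$$

Some point of $\Theta_0$ is a limit of points outside $\Theta_0$, so $U_0$ is nonempty. This proves i.

On a cube define

$$\mathcal D_if(u)=\int_0^1(\partial_if)(u_1,\dots,\tau u_i,\dots,u_\nu)\,d\tau,\qquad\mathcal D^\kappa=\prod_i\mathcal D_i^{\kappa_i}.$$

Then $\|\mathcal D^\kappa f\|_{C^j}\le C\|f\|_{C^{j+|\kappa|}}$. If $f$ is smooth and $|f|\le Cu^\kappa$, then $f=u^\kappa\mathcal D^\kappa f$, by induction on $|\kappa|$. By (8) this applies almost surely to $\ell_t^m(\theta(\cdot))$. Together with Proposition 3.1 it proves ii.

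Let $u\to u_0\in U_0$ with $\delta(u)>0$, and let $h=h(Y_1^n)$ be bounded. We have $|p_\theta-p_*|\le|\log(p_\theta/p_*)|\prod\bar b(y_i)$. So (7) justifies dominated convergence on each window $Y_{-m}^n$, and gives

$$\frac{\mathrm E_{\theta(u)}h-\mathrm Eh}{\delta(u)}\to\sum_{t=-m}^n\mathrm E\big[a_t^{t+m}(u_0)\,h_t\big],\qquad h_t=\mathrm E(h\mid\mathcal F_t)-\mathrm Eh.$$

Primitivity gives $|h_t|\le C\rho^{|t|}$ for $t\le0$. The left side does not involve $m$, so we may let $m\to\infty$ on the right. We obtain

$$\frac{\mathrm E_{\theta(u)}h-\mathrm Eh}{\delta(u)}\to\langle a(u_0),\chi_h\rangle,\tag{9}$$

where $\chi_h$ is the sum of the $h_t$, $t\le n$, each shifted to time zero.

The limit in (9) also equals $\int h(y)\,\mathcal D^\kappa(F_y\circ\theta)(u_0)\,\lambda^n(dy)$. If $a(u_0)=0$, the continuous functional $F\mapsto\mathcal D^\kappa(F\circ\theta)(u_0)$ therefore vanishes on almost every $F_y$. It then vanishes on $F_1,\dots,F_l$, contradicting the second inequality in (8). Off $U_0$ we have $K>0$, so $a\ne0$ there too. This proves iii.

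By iii, $\|\ell(\theta(u))\|$ is comparable to $\delta(u)$. Hence iv follows from (9) by passing to subsequences along which the preimages $u_j$ and the numbers $s_j\delta(u_j)$ converge. Terms with $\theta_j\in\Theta_0$ vanish on both sides. □

It follows that

$$\mathcal C=\{s\,a(u):s\ge0,\ u\in U_0\}.$$

This is a nonzero closed cone whose unit sphere is compact. Also, every bounded sequence $s_j\ell(\theta_j)$ has a convergent subsequence.

From now on we write $\ell_t(u)$, $K(u)$ and $\Lambda_n(u)$ for the values at $\theta(u)$. Almost surely all parameters in $\Theta_0$ give the same likelihoods, so we may assume $\hat\theta_n=\theta(\hat u_n)$ with $\hat u_n$ a measurable function of $Y_1^n$.

Since $\mathrm E(e^{\ell_t}\mid\mathcal F_{t-1})=1$ and $|e^x-1-x-x^2/2|\le|x|^3\max(1,e^x)$, we have

$$\big|\mathrm E\big(\ell_t(u)+\tfrac12\ell_t(u)^2\mid\mathcal F_{t-1}\big)\big|\le\delta(u)^3R_t\tag{10}$$

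simultaneously for all $u$. Here $R_t$ is the integral of $\sup_u|a_t(u)|^3$ against $\bar b\,d\lambda$ in the variable $Y_t$, and $R_t=O_M(1)$ by (5). Dividing (10) by $\delta(u)$ and passing to the limit shows that $a_t(u)$ is a martingale difference sequence for $u\in U_0$. Taking expectations, and using $K>0$ off $U_0$, we get

$$K(u)=\tfrac12\|\ell(u)\|^2+O(\delta(u)^3),\qquad K(u)\ge c\,\delta(u)^2.\tag{11}$$

Put $\xi_n=\sum_{t=1}^n(a_t-\mathrm Ea_t)$. By Theorem 4.1.ii,

$$\Lambda_n(u)=\delta(u)\big(\xi_n(u)+\varepsilon_n(u)\big)-nK(u),\tag{12}$$

where $\sup_{n,u}|\varepsilon_n(u)|$ has all moments. Since $\Lambda_n(\hat u_n)\ge0$, Lemma 3.1 yields

$$\delta(\hat u_n)\le\frac Cn\sup_u|\xi_n(u)+\varepsilon_n(u)|=O_M(n^{-1/2}).\tag{13}$$

Give $U$ the maximum distance within each cube, and distance one between different cubes. Let $\beta=1/\max|\kappa|$, the maximum being taken over the cubes.

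LEMMA 4.1. *Every $u\in U$ is within $\delta(u)^\beta$ of a point $u^\circ\in U_0$. Conversely, for $u^\circ\in U_0$ and $0\le s\le1$ there is $u$ within $s^\beta$ of $u^\circ$ with $\delta(u)=s$.*

*Proof.* For the first claim, set to zero the smallest coordinate $u_i$ with $\kappa_i>0$. If $\kappa=0$, any $u^\circ$ will do. For the second, follow the path $u_i=\max(u_i^\circ,\tau)$, $0\le\tau\le s^\beta$, along which $\delta\ge\tau^{|\kappa|}$. □

## 5. Gaussian processes on the tangent cone.

Let $W$ be a cylindrical Brownian motion on $H$, so that $\mathrm EW_t(v)W_s(v')=\min(s,t)\langle v,v'\rangle$. Put $G_t=W_t/\sqrt t$ and $G=G_1$. All Sobolev norms of the random function $a_0$ are square integrable. Hence $u\mapsto W_t(a(u))$ is a Brownian motion in each Sobolev space over $U$, and so in $C^1(U)$.

LEMMA 5.1. *Let $f$ be the random function $a_0$ or $G\circ a$. For $R\ge1\ge\eta>0$,*

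$$\mathrm E\sup\big\{|sf(u)-s'f(u')|:\ 0\le s,s'\le R,\ \|sa(u)-s'a(u')\|\le\eta\big\}\le CR\eta^\gamma.$$

*Consequently, let the $f_n$ have the law of $f$, let $s_n,s_n'\ge0$ be $O_M(1)$, and let $\|s_na(u_n)-s_n'a(u_n')\|$ be negligible. Then $s_nf_n(u_n)-s_n'f_n(u_n')$ is negligible, whatever the dependence between these variables.*

*Proof.* By scaling take $R=1$. The set of admissible quadruples contains an $h$-net of at most $Ch^{-2\nu-2}$ points. At each of them the difference has $L^2$ norm at most $\eta$. The expected supremum is thus at most $C(h+h^{-2\nu-2}\eta)$, and we take $h=\eta^{1/(2\nu+3)}$. For the consequence, take $\eta$ a small negative power of $n$ and $R$ a sufficiently small positive power. □

In particular, $G$ has a continuous, positively homogeneous version on $\mathcal C$. Define

$$\Gamma_G(v)=G(v)-\tfrac12\|v\|^2,\qquad\Psi(G)=\max_{v\in\mathcal C}\Gamma_G(v)=\tfrac12\max_{v\in\mathcal C,\,\|v\|=1}G(v)_+^2.$$

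DEFINITION 5.1. *The statistical dimension of $\mathcal C$ is $d=d(\mathcal C)=2\,\mathrm E\Psi(G)$.*

All moments of $\Psi(G)$ are finite, and $d\ge1/2$ because $\mathcal C$ contains a ray. The cone need not be convex, so the maximizer of $\Gamma_G$ may jump when $G$ is perturbed. The next lemma bounds this effect. It quantifies the familiar uniqueness of Gaussian maximizers [19].

LEMMA 5.2. *The set $\{v\in\mathcal C:\Gamma_G(v)>\Psi(G)-\eta\}$ has expected diameter at most $C\sqrt\eta$. In particular, $\Gamma_G$ almost surely has a unique maximizer $\Pi(G)$, and $\Psi(G)=\frac12\|\Pi(G)\|^2$.*

*Proof.* Let $G'$ be an independent copy of $G$, and let $\tau>0$. For any $v,v'$ in the set,

$$\Psi(G+\tau G')\ge\Psi(G)-\eta+\tau\max\big(G'(v),G'(v')\big).$$

Given $G$, the last maximum has mean $c_0\|v-v'\|$, with an absolute constant $c_0>0$. By homogeneity, $\mathrm E\Psi(G+\tau G')=(1+\tau^2)d/2$. So the expected diameter is at most $(\eta/\tau+\tau d/2)/c_0$. Take $\tau=\sqrt\eta$. The last identity follows by maximizing along the ray through $\Pi(G)$. □

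LEMMA 5.3. *If $\mathcal C'$ is a nonzero closed cone properly contained in $\mathcal C$, then $d(\mathcal C')<d(\mathcal C)$.*

*Proof.* Take a unit vector $v\in\mathcal C\setminus\mathcal C'$. By compactness, $\langle v,\cdot\rangle$ has a maximum smaller than one on the unit sphere of $\mathcal C'$. For large $R$ the two cones therefore give different values of $\Psi$ at $G+R\langle v,\cdot\rangle$ with positive probability. By the Cameron–Martin theorem the same holds at $G$. □

The following strong approximation uses the blocking method of [3].

PROPOSITION 5.1. *On an extension of the probability space, $W$ can be chosen so that $n^{-1/2}\sup_{u\in U_0}|\xi_n(u)-W_n(a(u))|$ is negligible.*

*Proof.* We first couple $\xi_m/\sqrt m$ with $G\circ a$ for a single $m$. Divide $(0,m]$ into $k=\lfloor m^{1/4}\rfloor$ nearly equal blocks, and resample independently at the beginning of each. The block sums keep their laws and become independent. By Lemma 3.1 their total changes by $O_M(k)$.

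Restrict the sums, divided by $\sqrt m$, to an $h$-net of $U_0$ with $D\le Ch^{-\nu}$ points. By the martingale difference property, their covariances add up to exactly that of $G\circ a$ on the net. Their third absolute moments add up to at most $CD^{3/2}k^{-1/2}$.

Convolving a 1-Lipschitz function on $\mathbb R^D$ with $N(0,\tau^2I)$ changes it by at most $\tau\sqrt D$, and bounds its third directional derivatives by $C/\tau^2$. Lindeberg's replacement argument therefore bounds the Kantorovich distance on the net by

$$C\big(\tau\sqrt D+\tau^{-2}D^{3/2}k^{-1/2}\big).$$

Optimize $\tau$, and pass from the net to $U_0$ using the $C^1$ bounds. We get a coupling with expected uniform error at most

$$C\big(m^{-1/4}+h+D^{5/6}k^{-1/6}\big)\le Cm^{-\gamma},$$

if $h$ is a small negative power of $m$. We may take $\gamma\le1/4$.

Now cut time at $n_j=j^A$, with an integer $A>2/\gamma$. Make these block sums independent by resampling, and couple each with a Gaussian increment, using independent randomization. Extend the increments to a Brownian motion $W$. For $n_j\le n<n_{j+1}$ the expected uniform error is at most

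$$C\big(j+j\,n^{1/2-\gamma}+(n_{j+1}-n_j)^{1/2}\big)=O(n^{1/2-\gamma'})$$

for some $\gamma'>0$. Finally, both processes are $O_M(\sqrt n)$. □

## 6. The predictive stochastic complexity.

Let $V_t=\Pi(G_t)/\sqrt t$. This is the maximizer of $W_t(v)-t\|v\|^2/2$ over $\mathcal C$, that is, the maximum likelihood estimator of a drift constrained to the cone. Its excess code length is

$$\mathcal S_n=\frac12\int_1^n\|V_t\|^2\,dt-\int_1^n\langle V_t,dW_t\rangle.$$

Let $\Psi=\sum_{m\ge0}\Psi_m$ be the Wiener chaos expansion of $\Psi(G)$, and put

$$\sigma^2=\sum_{m\ge1}\frac{(m-2)^2}{m}\,\mathrm E\Psi_m^2.\tag{14}$$

THEOREM 6.1. *Assume Conditions 2.1–2.3, and let $W$ be as in Proposition 5.1. Then $S_n-\mathcal S_n$ converges almost surely and in $L^1$. Moreover:*

*i. $S_n/\log n\to d/2$ almost surely, and $\mathrm ES_n-\frac d2\log n$ has a finite limit.*

*ii. $\sigma^2<\infty$, and $(S_n-\frac d2\log n)/\sqrt{\log n}$ converges in law to $N(0,\sigma^2)$.*

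*iii. $\sigma^2=0$ if and only if $\mathcal C$ is a linear space. In that case $d=\dim\mathcal C$, and $I_n+\log p_{\hat\theta_n}(Y_1^n)-\frac d2\log n$ has a finite limit almost surely.*

The proof rests on a strong approximation of the estimator itself.

THEOREM 6.2. *Under the same assumptions, $\Lambda_n(\hat\theta_n)-\Psi(G_n)$ and $\sqrt n\,\|\ell(\hat\theta_n)-V_n\|$ are negligible.*

*Proof.* Let $u_n\in U$ and $u_n^\circ\in U_0$ be random points at distance at most $\delta(u_n)^\beta$, and suppose that $s_n=\sqrt n\,\delta(u_n)=O_M(1)$. This distance is then negligible. By (11), (12), Lemma 3.1 and Proposition 5.1,

$$\Lambda_n(u_n)-\Gamma_{G_n}\big(s_na(u_n^\circ)\big)\quad\text{and}\quad\|\sqrt n\,\ell(u_n)-s_na(u_n^\circ)\|\quad\text{are negligible.}\tag{15}$$

First write $\Pi(G_n)=s\,a(u^\circ)$, where $s=O_M(1)$. Choose $u_n$ by the second part of Lemma 4.1, with $\delta(u_n)=\min(1,s/\sqrt n)$. Then (15) shows that $\max\Lambda_n$ is at least $\Psi(G_n)$ minus a negligible term.

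Next take $u_n=\hat u_n$, which is allowed by (13) and the first part of Lemma 4.1. Since $\Gamma_{G_n}\le\Psi(G_n)$, we obtain the first assertion. We also see that $s_na(\hat u_n^\circ)$ maximizes $\Gamma_{G_n}$ up to a negligible error. Outside an event of polynomially small probability, that error is below a fixed negative power of $n$. By Lemma 5.2, $\|s_na(\hat u_n^\circ)-\Pi(G_n)\|$ is negligible. The second assertion now follows from (15). □

*Proof (of Theorem 6.1).* We compare the two codes after freezing both estimators on blocks.

*One block.* Let $n<n'\le2n$. Then

$$\sum_{t=n+1}^{n'}\ell_t(\hat u_n)=\delta(\hat u_n)(\xi_{n'}-\xi_n)(\hat u_n)-(n'-n)K(\hat u_n).$$

In the first term replace the argument $\hat u_n$ of $\xi_{n'}-\xi_n$ by $\hat u_n^\circ$, then $\xi$ by $W\circ a$, and then $\delta(\hat u_n)a(\hat u_n^\circ)$ by $V_n$. These changes are negligible by Lemma 3.1, Proposition 5.1, and Lemma 5.1 with Theorem 6.2, respectively. In the second term use (11) and Theorem 6.2. Uniformly in $n'$ we obtain

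$$\mathrm E\Big|\sum_{t=n+1}^{n'}\ell_t(\hat u_n)-(W_{n'}-W_n)(V_n)+\frac{n'-n}2\|V_n\|^2\Big|\le Cn^{-\gamma}.\tag{16}$$

Decrease $\gamma$ so that also $\mathrm E|\Lambda_n(\hat\theta_n)-\Psi(G_n)|\le Cn^{-\gamma}$. Choose a new grid $n_j=j^A$, with an integer $A>1/\gamma$. Both errors are summable along this grid. Let $n(t)$ be the last grid point not exceeding $t$.

*Freezing the Gaussian estimator.* For $n_j\le t<n_{j+1}$, the difference $G_t-G_{n_j}$ is $O_M(j^{-1/2})$ uniformly on the unit sphere of $\mathcal C$. So $\Pi(G_{n(t)})$ maximizes $\Gamma_{G_t}$ up to an error that is negligible in $t$. By Lemma 5.2,

$$\sqrt t\,\|V_t-V_{n(t)}\|\quad\text{is negligible.}\tag{17}$$

Replace $V_t$ by $V_{n(t)}$ in $\mathcal S_n$. By (17) and Itô's isometry, the change is the sum of an integral that converges absolutely in $L^1$ and a martingale bounded in $L^2$.

*Freezing the likelihood estimator.* We have $S_n=-\sum_{t=0}^{n-1}\ell_{t+1}^t(\hat u_t)$. By (6), replacing $\ell^t_{t+1}$ by $\ell_{t+1}$ changes this by a series that converges absolutely in $L^1$. For $t\ge1$ put

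$$e_t=\ell_{t+1}(\hat u_t)-\ell_{t+1}(\hat u_{n(t)}).$$

By Theorem 6.2 and (17), $\sqrt t\,\|\ell(\hat u_t)-\ell(\hat u_{n(t)})\|$ is negligible. Lemma 5.1, applied to $a_{t+1}$, shows that $\sqrt t\,e_t$ is negligible. Hence $\sum\mathrm Ee_t^2<\infty$. By (10) and (13),

$$\mathrm E\big|\mathrm E(e_t\mid\mathcal F_t)\big|\le\tfrac12\mathrm E\big|\ell_{t+1}(\hat u_t)^2-\ell_{t+1}(\hat u_{n(t)})^2\big|+Ct^{-3/2}=O(t^{-1-\gamma'})$$

for some $\gamma'>0$. Thus $\sum e_t$ converges almost surely and in $L^1$.

*Incomplete blocks.* By (16), the difference of the two frozen codes converges along the grid. By (13) and Lemma 3.1,

$$\max_{n_j\le n\le n_{j+1}}\Big|\sum_{t=n_j+1}^n\ell_t(\hat u_{n_j})\Big|=O_M(j^{-1/2}).$$

The same bound holds for the frozen Gaussian code. These maxima tend to zero in $L^1$, and almost surely by the Borel–Cantelli lemma. This proves the convergence of $S_n-\mathcal S_n$.

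By the maximal bound of Lemma 3.1, (13) also holds for the maximum of $\delta(\hat u_n)$ over a block. So by (12), the oscillation of $\Lambda_n(\hat\theta_n)$ over the $j$th block is $O_M(j^{-1/2})$. The same is true of $\Psi(G_n)$. Together with summability along the grid, this gives

$$\Lambda_n(\hat\theta_n)-\Psi(G_n)\to0\quad\text{almost surely.}\tag{18}$$

*Proof of i.* The process $Z_s=G_{e^s}$ is a stationary ergodic Ornstein–Uhlenbeck process. It satisfies $dZ=-\frac12Z\,ds+d\widetilde W$, where $\widetilde W_s=\int_1^{e^s}t^{-1/2}dW_t$. With $T=\log n$,

$$\mathcal S_n=\int_0^T\Psi(Z_s)\,ds-\int_0^T\langle\Pi(Z_s),d\widetilde W_s\rangle.$$

Thus $\mathrm E\mathcal S_n=dT/2$. By the ergodic theorem the first integral is asymptotic to $dT/2$, and the quadratic variation of the second is asymptotic to $dT$. The second integral is therefore $o(T)$, and i follows.

*Proof of ii.* Let $\nabla$ be the Malliavin derivative. It is a closed operator, and $\mathrm E\|\nabla\Psi_m\|^2=m\,\mathrm E\Psi_m^2$, see [21, Chapter 1]. Take distinct points $v_1=0,v_2,\dots$ dense in $\mathcal C$. The function $\max_{i\le k}\Gamma_G(v_i)$ increases to $\Psi$, and its derivative is the maximizing $v_i$. These derivatives have norm at most $2\|\Pi(G)\|$, and they converge to $\Pi(G)$ by Lemma 5.2. Hence $\nabla\Psi=\Pi$ and $\sum m\,\mathrm E\Psi_m^2=d$. In particular $\sigma^2<\infty$.

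The generator of $Z$ acts on the $m$th chaos as multiplication by $-m/2$. Put $\Phi=\sum_{m\ge1}(2/m)\Psi_m$. Itô's formula, extended from polynomials by $L^2$ approximation, gives

$$\mathcal S_n-\frac d2T=\Phi(Z_0)-\Phi(Z_T)+\int_0^T\big\langle\nabla(\Phi-\Psi)(Z_s),d\widetilde W_s\big\rangle.\tag{19}$$

The boundary terms are bounded in $L^2$. The quadratic variation of the martingale, divided by $T$, tends almost surely to $\mathrm E\|\nabla(\Phi-\Psi)\|^2=\sigma^2$. The martingale central limit theorem gives ii.

*Proof of iii.* If $\sigma^2=0$, then $\Psi-d/2$ belongs to the second chaos. Thus $\Pi(G)=PG$ for a symmetric Hilbert–Schmidt operator $P$. Differentiating $\Psi=\frac12\|PG\|^2$ gives $P^2=P$, so $P$ is an orthogonal projection of finite rank. Its range lies in $\mathcal C$, because $PG\in\mathcal C$ almost surely and $\mathcal C$ is closed. This range has statistical dimension $\mathrm E\|PG\|^2=d$. By Lemma 5.3 it equals $\mathcal C$.

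Conversely, a linear $\mathcal C$ is finite-dimensional, since its unit sphere is compact. Then $2\Psi$ is a chi-square variable, $d=\dim\mathcal C$, $\Phi=\Psi-d/2$ and $\sigma^2=0$. Formula (19) becomes

$$\mathcal S_n=\tfrac d2\log n+\Psi(G_1)-\Psi(G_n).$$

Since $I_n+\log p_{\hat\theta_n}(Y_1^n)=S_n+\Lambda_n(\hat\theta_n)$, the last assertion follows from (18). □

If $\Theta_0$ is a single interior point with nonsingular Fisher information, then $\mathcal C$ is the span of the scores. Part iii is then a sharper form of (1). The next example shows how different the singular case can be.

EXAMPLE 6.1. Let $X_t=\pm1$ be a symmetric chain with $\mathrm EX_0X_1=\mu\in[0,\mu_1]$, where $\mu_1<1$. Let $Y_t=\eta X_t+\epsilon_t$, with $|\eta|\le1$ and independent standard Gaussian $\epsilon_t$. Suppose that the true value of $\eta$ is zero. Expanding the likelihood, and using Proposition 3.1 to pass to the infinite past, gives

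$$\ell(\eta,\mu)=\eta^2v_\mu+O(\eta^4),\qquad v_\mu=\tfrac12(Y_0^2-1)+\sum_{m\ge1}\mu^mY_0Y_{-m}.$$

So $\mathcal C$ is the union of the rays through the $v_\mu$, and

$$\langle v_\mu,v_{\mu'}\rangle=\frac{1+\mu\mu'}{2(1-\mu\mu')}.$$

For $\mu_1=0$ we get $d=1/2$, and $d$ is continuous in $\mu_1$. For fixed $\mu$, the angle between $v_\mu$ and $v_{\mu'}$ tends to a right angle as $\mu'\to1$. As $\mu_1\to1$ the cone therefore contains arbitrarily many nearly orthogonal rays, and $d\to\infty$. Hence $d$ takes every value in $[1/2,\infty)$.

REMARK 6.1. The example shows that $d$ can blow up as $\Theta$ approaches the non-primitive matrices. This agrees with the divergence of the unrestricted likelihood ratio found by Gassiat and Keribin [13].

## 7. Estimation of the number of states.

For $k=1,\dots,\bar k$, let $\Theta_k$ be a set of $k$-state parameters $\theta=(Q,\phi_1,\dots,\phi_k)$, with read-out densities $b^x=f(\cdot\,;\phi_x)$. Fix a vector $e$ in the space of read-out parameters.

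We define a $(k+1)$-state parameter $\theta^{\eta,\mu}$ by splitting state 1 into two copies, with read-out parameters $\phi_1+\eta e$ and $\phi_1-\eta e$. A transition from another state into state 1 is divided equally between the copies. Both copies move to the other states as state 1 did. Each copy stays in place with probability $(Q_{11}+\mu)/2$, and moves to the other copy with probability $(Q_{11}-\mu)/2$. The likelihood of $\theta^{\eta,\mu}$ is even in $\eta$, and at $\eta=0$ it equals that of $\theta$.

CONDITION 7.1. *There is $c>0$ such that for all $k<\bar k$ and $\theta\in\Theta_k$ we have $\theta^{\eta,\mu}\in\Theta_{k+1}$ whenever $|\eta|,|\mu|\le c$, and the derivative $\partial_ef(\cdot\,;\phi_1)$ is not almost everywhere zero.*

For the read-outs of Example 2.1, with $\phi_x$ the free parameters of state $x$, one may take

$$\Theta_k=\{Q_{xx'}\ge\epsilon_k,\ \phi_x\in\mathcal P_k\}.$$

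Here $0<\epsilon_{k+1}<\epsilon_k/2$ and $\epsilon_1\le1$, and the $\mathcal P_k$ are nondegenerate compact boxes, each in the interior of the next.

Let $k^*$ be the smallest $k$ for which $\Theta_k$ represents the true law. It is the minimal number of states of the process whenever some minimal representation lies in its class. Write $I_n^k$, $S_n^k$, $\mathcal C_k$ and $d_k$ for the objects associated with $\Theta_k$.

THEOREM 7.1. *Suppose that the classes $\Theta_1,\dots,\Theta_{\bar k}$ satisfy Conditions 2.1, 2.2 and 7.1, that $k^*\le\bar k$ exists, and that Condition 2.3 holds for $k\ge k^*$. Then $d_{k^*}<d_{k^*+1}<\dots<d_{\bar k}$, and almost surely*

$$\liminf_n\frac{I_n^k-I_n^{k^*}}n>0\quad(k<k^*),\qquad\lim_n\frac{I_n^k-I_n^{k^*}}{\log n}=\frac{d_k-d_{k^*}}2>0\quad(k>k^*).$$

*In particular, almost surely $k^*$ is the unique minimizer of $I_n^k$ for all large $n$.*

The main point is that an additional state always enlarges the tangent cone.

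LEMMA 7.1. *For $k^*\le k<\bar k$, the cone $\mathcal C_k$ is a proper subset of $\mathcal C_{k+1}$.*

*Proof.* Splitting with $\eta=0$ gives the inclusion. We distinguish the cones by a rank.

A *word* $w=(h_1,\dots,h_n)$ is a finite sequence of bounded measurable functions on $\mathcal Y$. Put $M(h)=\operatorname{diag}(\int hb^xd\lambda)\,Q$ and $M(w)=M(h_1)\cdots M(h_n)$. Then

$$P_\theta(w):=\mathrm E_\theta\prod_th_t(Y_t)=\pi^TM(w)\mathbf 1.$$

For $v\in H$ define the kernel $\mathcal H_v(w,w')=\langle v,\chi_{ww'}\rangle$, where $\chi_{ww'}$ is the vector of Theorem 4.1.iv for the concatenated word. These vectors depend only on the true law. For $v\in\mathcal C_k$ the kernel is a pointwise limit of kernels $s_j(P_{\theta_j}-P_{\theta^*})(ww')$, so its rank is at most $2k$.

Choose a nonzero $v\in\mathcal C_k$ of maximal rank $\varrho$. Write $v=\lim s_j\ell(\theta_j)$, where $\theta_j=\theta(u_j)$ and the $u_j$ converge within one cube. Let $\theta^\circ=\lim\theta_j$. Fix $\tau>0$ and $0<\mu\le c$, and put $\eta_j=(\tau/s_j)^{1/2}$.

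Apply Proposition 3.1 to the map $(u,\eta)\mapsto\theta(u)^{\eta,\mu}$. By evenness in $\eta$,

$$\|\ell(\theta_j^{\eta_j,\mu})-\ell(\theta_j)\|\le C\eta_j^2.$$

So $s_j\ell(\theta_j^{\eta_j,\mu})$ is bounded, and a subsequence converges to some $v'\in\mathcal C_{k+1}$. By Theorem 4.1.iv and Taylor's formula,

$$\mathcal H_{v'}(w,w')=\mathcal H_v(w,w')+\tau T_\mu(ww'),\tag{20}$$

where $T_\mu$ is the coefficient of $\eta^2$ in $P_{(\theta^\circ)^{\eta,\mu}}$.

We compute this coefficient, evaluating all matrices at $\theta^\circ$. Put $b(h)=\int hf(\cdot\,;\phi_1)d\lambda$ and $\dot b(h)=\int h\,\partial_ef(\cdot\,;\phi_1)d\lambda$. Given the unsplit path, the signs of the two copies are symmetric, and they are independent between different runs of state 1. Within a run their correlation at lag $m$ is $(\mu/Q_{11})^m$. Hence $T_\mu(h_1,\dots,h_n)$ is a sum of terms with a second derivative at a single site, and of the terms

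$$[\pi^TM(h_1^{i-1})]_1\ \dot b(h_i)\ \mu^{j-i}\prod_{i<t<j}b(h_t)\ \dot b(h_j)\ [QM(h_{j+1}^n)\mathbf 1]_1,\qquad i<j.$$

In $T_\mu(ww')$, the terms with all derivatives in $w$ depend on $w'$ linearly through $M(w')\mathbf 1$. Those with all derivatives in $w'$ depend on $w$ linearly through $\pi^TM(w)$. The remaining terms add up to $L_\mu(w)R_\mu(w')$, where

$$L_\mu(h_1^n)=\sum_i[\pi^TM(h_1^{i-1})]_1\,\dot b(h_i)\,\mu^{n-i}\prod_{t>i}b(h_t),$$

$$R_\mu(h_1^n)=\sum_j\mu^j\prod_{t<j}b(h_t)\ \dot b(h_j)\,[QM(h_{j+1}^n)\mathbf 1]_1.$$

Choose $h$ with $\dot b(h)\ne0$, and note that $b(1)=1$ and $\dot b(1)=0$. With $m$ ones in each word,

$$L_\mu(h,1,\dots,1)=\pi_1\dot b(h)\mu^m,\qquad R_\mu(1,\dots,1,h)=\dot b(h)\mu^{m+1}.$$

Thus the functions $L_\mu$, $0<\mu\le c$, are linearly independent, and so are the $R_\mu$. We can therefore choose $\mu$ with two properties. First, $L_\mu$ lies outside the finite-dimensional space spanned by the functions $\mathcal H_v(\cdot,w')$ and the components of $\pi^TM(\cdot)$. Second, $R_\mu$ lies outside the span of the functions $\mathcal H_v(w,\cdot)$ and the components of $M(\cdot)\mathbf 1$.

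Take finite linear combinations $\alpha,\alpha'$ of evaluations at words that annihilate these two spaces, respectively, and satisfy $\alpha(L_\mu)=\alpha'(R_\mu)=1$. Choose a $\varrho\times\varrho$ minor of $\mathcal H_v$ with determinant $D\ne0$. Border the corresponding minor of (20) by the row $\alpha$ and the column $\alpha'$. The resulting determinant is $\tau D+O(\tau^2)$. For small $\tau$ the rank of $\mathcal H_{v'}$ therefore exceeds $\varrho$, so $v'\notin\mathcal C_k$. □

*Proof (of Theorem 7.1).* The inequalities between the $d_k$ follow from Lemmas 7.1 and 5.3. The limits for $k>k^*$ then follow from Theorem 6.1.

Let $k<k^*$. Summing the inequalities $\Lambda_t(\hat\theta_t)\ge\Lambda_t(\hat\theta_{t-1})$ gives

$$S_n^k\ge-\max_{\Theta_k}\Lambda_n.$$

Repeated splitting with $\eta=\mu=0$ preserves likelihoods, and maps $\Theta_k$ onto a compact subset of $\Theta_{k^*}$ that does not represent the true law. On that subset $K$ is bounded away from zero. By (12) and Lemma 3.1, $\max_{\Theta_k}\Lambda_n\le-cn+O_M(\sqrt n)$. Thus $\liminf S_n^k/n>0$ almost surely, while $S_n^{k^*}=O(\log n)$. □

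REMARK 7.1. The proofs use a fixed upper bound $\bar k$, the off-line maximum likelihood estimator, and the stationary initial distribution in (3). We make no claim for unbounded order or for recursive approximations of $\hat\theta_n$.

## REFERENCES

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. *Living on the edge: phase transitions in convex programs with random data.* Information and Inference, 3(2014), pp. 224–294.

[2] L. E. Baum and T. Petrie. *Statistical inference for probabilistic functions of finite state Markov chains.* Ann. Math. Statist., 37(1966), pp. 1554–1563.

[3] I. Berkes and W. Philipp. *Approximation theorems for independent and weakly dependent random vectors.* Ann. Probab., 7(1979), pp. 29–54.

[4] P. J. Bickel, Y. Ritov, and T. Rydén. *Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models.* Ann. Statist., 26(1998), pp. 1614–1635.

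[5] E. Bierstone and P. D. Milman. *Semianalytic and subanalytic sets.* Publ. Math. IHÉS, 67(1988), pp. 5–42.

[6] O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models.* Springer, 2005.

[7] H. Chernoff. *On the distribution of the likelihood ratio.* Ann. Math. Statist., 25(1954), pp. 573–578.

[8] D. Dacunha-Castelle and E. Gassiat. *Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes.* Ann. Statist., 27(1999), pp. 1178–1209.

[9] A. P. Dawid. *Statistical theory: the prequential approach.* J. Roy. Statist. Soc. A, 147(1984), pp. 278–292.

[10] L. Finesso. *Consistent estimation of the order for Markov and hidden Markov chains.* PhD thesis, University of Maryland, 1990.

[11] J. Frisch. *Points de platitude d'un morphisme d'espaces analytiques complexes.* Invent. Math., 4(1967), pp. 118–138.

[12] E. Gassiat and S. Boucheron. *Optimal error exponents in hidden Markov models order estimation.* IEEE Trans. Inform. Theory, 49(2003), pp. 964–980.

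[13] E. Gassiat and C. Keribin. *The likelihood ratio test for the number of components in a mixture with Markov regime.* ESAIM Probab. Statist., 4(2000), pp. 25–52.

[14] L. Gerencsér. *On a class of mixing processes.* Stochastics, 26(1989), pp. 165–191.

[15] L. Gerencsér. *On Rissanen's predictive stochastic complexity for stationary ARMA processes.* J. Statist. Plann. Inference, 41(1994), pp. 303–325.

[16] L. Gerencsér, Gy. Michaletzky, and G. Molnár-Sáska. *An improved bound for the exponential stability of predictive filters of hidden Markov models.* Commun. Inf. Syst., 7(2007), pp. 133–152.

[17] L. Gerencsér and G. Molnár-Sáska. *Adaptive encoding and prediction of hidden Markov processes.* In: Proceedings of the European Control Conference, Cambridge, 2003.

[18] E. M. Hemerly and M. H. A. Davis. *Strong consistency of the PLS criterion for order determination of autoregressive processes.* Ann. Statist., 17(1989), pp. 941–946.

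[19] J. Kim and D. Pollard. *Cube root asymptotics.* Ann. Statist., 18(1990), pp. 191–219.

[20] F. LeGland and L. Mevel. *Exponential forgetting and geometric ergodicity in hidden Markov models.* Math. Control Signals Systems, 13(2000), pp. 63–93.

[21] D. Nualart. *The Malliavin Calculus and Related Topics.* Second edition, Springer, 2006.

[22] J. Rissanen. *Stochastic complexity and modeling.* Ann. Statist., 14(1986), pp. 1080–1100.

[23] E. Seneta. *Non-negative Matrices and Markov Chains.* Second edition, Springer, 1981.

[24] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[25] C. Z. Wei. *On predictive least squares principles.* Ann. Statist., 20(1992), pp. 1–42.

[26] K. Yamazaki and S. Watanabe. *Algebraic geometry and stochastic complexity of hidden Markov models.* Neurocomputing, 69(2005), pp. 62–84.

[27] *Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents.* Preprint, arXiv:2612.43516.
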